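# A data-rate theorem for finite-memory controllers that can signal through the plant

Claude

*Autonomous unpublished manuscript*

**Abstract.** Grover and Sahai used a two-step toy problem to ask how a rate-limited link should be combined with signaling through the plant, and noted that such a link also models finite memory. We answer the stabilization form of this question for discrete-time linear plants of any dimension. The controllers see real-valued noisy outputs and share a clock. Anything else that they remember or tell each other must cross noiseless finite-alphabet links or pass through the plant.

Suppose that the plant is controllable and observable, that its state matrix $A$ is invertible, and that each controller can signal through it to every controller at every sufficiently late time. We prove that it can be stabilized if and only if $\ln|\det A|<R_f$. Here $R_f$ is the storage capacity per step of a graph built from the links and the *time-reversed* impulse response. The condition is necessary for mean-square stability under Gaussian noise, and sufficient for exponential input-to-state stability.

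For one controller with $N$ memory states, only controllability and observability are needed. Stabilization is then possible if and only if $d=0$ or $N>|\det A|^d$, where $d$ is the order to which the transfer matrix vanishes at the origin.

## I. Introduction

A controller can pass information to another controller, or to its own future self, in two ways. It can send a symbol over a link, or it can move the plant so that the information shows up in a later observation. Grover and Sahai [1] call these explicit and implicit communication. They attach a link to Witsenhausen's counterexample [2] and show that a binning strategy, which gives the two routes different jobs, is approximately optimal for long vectors. They close by proposing their problem as a toy model of finite-memory control.

What happens beyond the toy problem? The first question about a general plant is whether it can be stabilized at all. How much explicit communication does that take, if the plant may also carry messages?

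The existing theory does not say. The data-rate theorems [3]–[6] place a link between a sensor and an actuator, so no information can bypass it. Their threshold is $\sum_i\max\{0,\ln|\lambda_i(A)|\}$. Work on signaling in decentralized stabilization [7]–[10] lets the plant carry messages, but does not count the bits that the controllers store. Fox and Tishby [11] charge for memory, but through mutual information. Artstein [12] gives examples of stabilization by finite automata.

Closest to us is the literature on time-varying feedback with no memory at all [13]–[15]. In particular, Artstein and Weiss [15] show that memoryless linear gains can bring a minimal single-input single-output plant to rest exactly when $C\,\mathrm{adj}(A)B\neq0$. Our contribution is the exact amount of memory and communication needed when memoryless laws do not suffice.

It turns out that the links are not needed to carry information, because the plant can do that. They are needed to *destroy* it. Certain plants undergo a one-to-one map that multiplies volumes by $|\det A|$ under every memoryless law, however nonlinear. Their state can stay bounded only if distinct trajectories merge fast enough, and only the links can merge them. This is a control counterpart of the observation of Landauer [16] and Bennett [17] that erasure is the one step of a computation that cannot be made reversible. The best merging rate is a known coding quantity, the guessing number of Riis [18], or storage capacity [19].

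These plants are not generic, and a generic plant needs no links. They do include every controlled autoregression of order at least two, and every undamped mechanical system with position sensors under the central-difference discretization. The obstruction also survives perturbation: within distance $\eta$ of a plant strictly above the threshold, the quadratic cost is at least of order $\eta^{-2}$.

Section II states the problem, and Section III works through a small case. Section IV proves the network theorem. Section V gives closed forms for one link of unit delay and for one controller, and shows that every storage-coding problem occurs. We conclude in Section VI.

## II. Notation and problem statement

We write $|x|$ for the Euclidean norm, $x^{(k)}$ for the $k$th coordinate, and $e_k$ for the standard basis vectors. The plant has state $x_t\in\mathbb R^n$ and finitely many controllers:

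$$x_{t+1}=Ax_t+\sum_iB_iu^i_t+w_t,\qquad y^i_t=C_ix_t+z^i_t. \tag{1}$$

The matrices $B$ and $C$ collect the $B_i$ and $C_i$. The plant is *minimal* if $(A,B)$ is controllable and $(C,A)$ is observable. Its transfer matrix is $G(\zeta)=C(\zeta I-A)^{-1}B$.

There are finitely many *links*. Each has a sender, a receiver, an integer delay of at least one, and a finite alphabet of at least two symbols. It carries one symbol per step, and each use is a *transmission*. A memory with $N$ states is a link of unit delay from a controller to itself.

An *agent* $a=(i,t)$ is controller $i$ at time $t$. A *strategy* gives each agent a Borel map from its observation $y_a$ and the symbols it receives to its input $u_a$ and the symbols it sends. An agent knows nothing else. Symbols dated before time $0$ have fixed values.

A strategy is *mean-square stabilizing* if $\sup_t\mathbb E|x_t|^2<\infty$ when $x_0$ and all $w_t,z_t$ are independent standard Gaussian vectors. It is *exponentially input-to-state stabilizing* (ISS) if there are $K$ and $\rho<1$ such that, for every initial state and all noise sequences,

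$$|x_t|\le K\rho^t|x_0|+K\sum_{s<t}\rho^{t-s}(|w_s|+|z_s|).$$

The second property implies the first, by Minkowski's inequality.

**Forward and backward arcs.** Let $A$ be invertible. For $a=(i,t)$ and $b=(j,s)$, put $H_{ab}=C_iA^{t-s-1}B_j$. Solving (1) from either end of a window $[0,T)$ gives

$$y_a=C_iA^tx_0+\sum_{b:\,0\le s<t}H_{ab}u_b+(\text{noise}), \tag{2}$$

$$y_a=C_iA^{t-T}x_T-\sum_{b:\,t\le s<T}H_{ab}u_b+(\text{noise}). \tag{3}$$

The last terms are linear in the noises and do not depend on the strategy. If $H_{ab}\ne0$, we draw an arc $b\to a$. It is *forward* if $s<t$ and *backward* if $s\ge t$.

Forward arcs are the implicit channels. We call the plant *connected* if it is minimal, $A$ is invertible, and for some $L$ there is a forward path from each agent to every agent at least $L$ steps later. All $B_i$ and $C_i$ are then nonzero.

**The forgetting rate.** If the backward arcs contain a cycle or a loop, set $R_f=\infty$. Otherwise, make the following definitions.

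- A *pattern* $\mathbf m$ on $[0,T)$ assigns a symbol to each transmission that is sent and received in that window.
- The *view* $\mathbf m[a]$ is its restriction to the transmissions whose receiver is $a$ or has a backward path to $a$.
- A *code* is a set of patterns within which, for each $a$, the view $\mathbf m[a]$ determines the symbols sent by $a$.

These are the storage codes of [18], [19]. If $M_T$ is the largest size of a code, the *forgetting rate* is

$$R_f=\sup_T\frac{\ln M_T}{T}=\lim_{T\to\infty}\frac{\ln M_T}{T}.$$

The two expressions agree because $M_{T+T'}\ge M_TM_{T'}$: concatenate two codes and hold the straddling transmissions constant. Note that $R_f$ depends only on the links and on which of the $H_{ab}$ vanish.

## III. A two-tap model

Consider the noiseless plant

$$y_{t+1}=\alpha_1y_t+\alpha_2y_{t-1}+u_t,\qquad \alpha_2\neq0.$$

Under any memoryless law, the map $(y_{t-1},y_t)\mapsto(y_t,y_{t+1})$ is one-to-one and multiplies areas by $|\alpha_2|$. With $N$ memory states it is at most $N$-to-one, so areas must grow if $N<|\alpha_2|$.

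Now let $N>|\alpha_2|$, and suppose the outputs lie in a known interval $[-Y,Y]$. The controller can remember which of $N$ equal cells contained $y_{t-1}$. Cancelling $\alpha_1y_t$ and $\alpha_2$ times the midpoint of that cell leaves $|y_{t+1}|\le|\alpha_2|Y/N<Y$. The coefficient $\alpha_1$ plays no role, however unstable it makes the plant.

### What does this suggest for general plants?

A symbol merges trajectories only if it cannot be recomputed from the final state. Equation (3) says what can be recomputed, which is why the backward arcs appear.

Two difficulties remain. First, a general plant does not present its uncertainty in the form that a given code can erase. We therefore rearrange the state reversibly, in a time that does not grow with the length of the code. Second, no bound $Y$ is known, and a finite memory cannot store one. We write it into the plant.

## IV. The network version of the problem

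**Theorem 1.** *For a connected plant and any set of links, the following are equivalent.*

1. *Some strategy is mean-square stabilizing.*
2. *Some periodic strategy is exponentially ISS.*
3. $\ln|\det A|<R_f$.

*The implication 1 ⇒ 3 needs only that $A$ be invertible.*

In contrast to the classical data-rate theorem, stable eigenvalues count here, and they reduce the required rate.

### A. Lower bound

**Lemma 1.** *Let $A$ be invertible and $R_f<\infty$. Fix a strategy and the noise sequences. For every Borel set $E$,*

$$\mathrm{Vol}\{x_0:x_T\in E\}\le M_T|\det A|^{-T}\,\mathrm{Vol}(E).$$

*Proof.* Given a pattern $\mathbf m$, feed the agents its symbols, regardless of what is actually sent. Let $\Phi_{\mathbf m}$ be the resulting map $x_0\mapsto x_T$. One step has the form

$$x\mapsto A\Big(x+\sum_jA^{-1}B_jf_j(C_jx)\Big)+w.$$

The backward arcs are acyclic, so we can order the controllers with $i$ before $j$ whenever $C_iA^{-1}B_j\ne0$. The expression in parentheses is then the composition, in this order, of the maps

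$$x\mapsto x+A^{-1}B_jf_j(C_jx). \tag{4}$$

Since $C_jA^{-1}B_j=0$, the map (4) translates each fiber of $C_j$ within itself. It is a bijection, and it preserves volume by Fubini's theorem. Hence $\Phi_{\mathbf m}$ is a bijection that multiplies volumes by $|\det A|^T$.

Call $\mathbf m$ *consistent with* $\xi$ if, in the fed run that ends at $\xi$, the agents send the symbols listed in $\mathbf m$. Fix $\xi$. By (3) and induction along the backward arcs, $y_a$ and $u_a$ in that run depend only on $\mathbf m[a]$. So do the symbols that $a$ sends. The patterns consistent with $\xi$ therefore form a code, and there are at most $M_T$ of them.

Every true run is the fed run of a pattern consistent with its endpoint. The volume in question is thus at most

$$|\det A|^{-T}\int_E\#\{\mathbf m\text{ consistent with }\xi\}\,d\xi. \qquad\blacksquare$$

The lower bounds of [1], [20] change measure to a test noise. We change measure to a test plant.

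**Theorem 2 (Lower bound on costs).** *Let a strategy be mean-square stabilizing for an arbitrary plant $(A,B,C)$. Let $(A',B',C')$ have the same dimensions, with $A'$ invertible, and let $R_f'$ be its forgetting rate for the same links. Then*

$$\liminf_{T\to\infty}\frac1{2T}\sum_{t<T}\mathbb E\Big[|(A'-A)x_t+(B'-B)u_t|^2+|(C'-C)x_t|^2\Big]\ge\ln|\det A'|-R'_f. \tag{5}$$

*Proof.* Call the right side $\Delta$. We may assume $\Delta>0$. Let $\mathbb P$ and $\mathbb P'$ be the laws of $(x_0,y_0,\dots,y_{T-1},x_T)$ when the strategy runs on the two plants. By the chain rule, the KL-divergence $D(\mathbb P\|\mathbb P')$ is half the sum in (5).

Let $E=\{|x_T|\le r\}$ and $S=\sup_t\mathbb E|x_t|^2$. Then $\mathbb P(E)\ge1-S/r^2$. The density of $x_0$ is at most one, so Lemma 1 gives $\mathbb P'(E)\le(2r)^ne^{-T\Delta}$. By data processing, for large $T$,

$$D(\mathbb P\|\mathbb P')\ge\mathbb P(E)\ln\frac1{\mathbb P'(E)}-\ln2\ge\Big(1-\frac S{r^2}\Big)\big(T\Delta-n\ln 2r\big)-\ln2.$$

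Divide by $T$, let $T\to\infty$, and then let $r\to\infty$. $\blacksquare$

*Proof of 1 ⇒ 3.* Assume $R_f<\infty$. The test plant $((1+\eta)A,B,C)$ has the same arcs as the true one, so

$$\tfrac12\eta^2\|A\|^2S\ge\ln|\det A|-R_f+n\ln(1+\eta).$$

For small $\eta>0$ this forces $\ln|\det A|<R_f$. $\blacksquare$

Theorem 2 also gives the perturbation statement of Section I. Suppose that $\Delta>0$ and that $A,B,C$ are each within $\eta$ of $A',B',C'$ in operator norm. Then every mean-square stabilizing strategy has long-run average of $\mathbb E(|x_t|^2+|u_t|^2)$ at least $2\Delta/(3\eta^2)$.

### B. Upper bound

We now prove 3 ⇒ 2. The plant is connected throughout this subsection.

A *routine* is a strategy on a finite window that uses only transmissions inside the window. We write $\varepsilon$ for the largest value of $|w_t|+|z_t|$ there. A routine has *bounded gain* if $|u_a|$ is at most a constant times $|y_a|$. All its states are then at most a constant times $|x_0|+\varepsilon$.

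Constants called $K$ depend only on the plant and the links, and may change from line to line. The constant in $O(\varepsilon)$ may depend on the routine.

#### 1) Reversible moves

A *product* of length $T$ is a matrix $(A+BF_{T-1}C)\cdots(A+BF_0C)$, where each gain $F_t$ is block diagonal with one block per controller. Implementing it needs no links. Let $Sp_n(\mathbb R)$ be the group preserving the form $\omega=dx^{(1)}\wedge dx^{(2)}+dx^{(3)}\wedge dx^{(4)}+\cdots$.

**Lemma 2.** *(a) If $R_f=\infty$, some product is zero.*

*(b) Let $R_f<\infty$ and $|\det A|=1$. Then $n\ge2$, and in suitable coordinates the following holds with $\mathcal G=SL_n(\mathbb R)$ or $\mathcal G=Sp_n(\mathbb R)$. The matrix $A$ normalizes $\mathcal G$, we have $A^2\in\mathcal G$, and products of length $T$ lie in $A^T\mathcal G$. For some even $T_0$ and all $T\ge T_0$, every element of $A^T\mathcal G$ is a product of length $T$.*

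*Proof.* See the Appendix. $\blacksquare$

Part (a) settles the case $R_f=\infty$, so let $R_f<\infty$. Put $\lambda=|\det A|^{1/n}$. Within a window, dividing $x_t,y_t$ by $\lambda^t$ and $u_t$ by $\lambda^{t+1}$ replaces $A$ by $A/\lambda$ and leaves the arcs unchanged. In particular, $\lambda^{T_0}I$ is a product, which settles the case $|\det A|<1$.

Until Proposition 1 we normalize $|\det A|=1$ in this way. Call a nonzero column $v$ and a nonzero row $\phi$ an *admissible pair* if $\phi v=0$ and $I+v\phi\in\mathcal G$. In the symplectic case this means that $\phi$ is a multiple of $\omega(v,\cdot)$. Two kinds of move are available without links.

- A *linear move* takes $T_0$ steps and maps $x$ to $gx+O(\varepsilon)$, for any chosen $g\in\mathcal G$.
- A *shear* takes $2T_0+2$ steps. It reads a number $s=\phi x+O(\varepsilon)$ and maps $x$ to $x+f(s)v+O(\varepsilon)$, for any admissible pair and any Borel function $f$.

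To implement a shear, fix a column $\beta$ and a row $\gamma$ with $B_1\beta\ne0$ and $\gamma C_1\ne0$. The pair $(A^{-1}B_1\beta,\gamma C_1)$ is admissible. Both groups act transitively on admissible pairs up to scalars, so some $g\in\mathcal G$ carries $(v,\phi)$ to multiples of this pair. Apply $g$. Let controller 1 read $\gamma y^1$ and act along $\beta$ for one step. Then apply $g^{-1}A^{-1}\in A^{T_0+1}\mathcal G$.

Both groups have the following properties.

**(G1)** The orthogonal elements of $\mathcal G$ are transitive on the unit sphere. Its signed permutations are transitive on the coordinate axes. It contains $\mathrm{diag}(s,1/s,1,\dots,1)$ for all $s>0$.

**(G2)** The pairs $(e_1,e_2^\top)$ and $(e_2,e_1^\top)$ are admissible.

**(G3)** There are finitely many admissible pairs $(v_k,\phi_k)$ with $v_k^{(1)}=\phi_ke_2=1$, such that $e_2$ and the $v_k$ span $\mathbb R^n$, while $e_1^\top$ and the $\phi_k$ span its dual.

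For (G3) in $SL_n$, take $(e_1,e_2^\top)$ together with $(e_1+e_k,e_2^\top)$ and $(e_1,e_2^\top+e_k^\top)$ for $k\ge3$. In $Sp_n$, take a basis of vectors $v_k$ with first coordinate one, and $\phi_k=\omega(v_k,\cdot)$.

#### 2) Merging trajectories

Fix an even $T$ and a code of size $M=M_T$.

**Lemma 3.** *There are distinct points $p(\mathbf m)$, one per codeword, with the following property. Given $r_0$, for all large $\Lambda_1$ there is a routine of length $T$ that maps $\Lambda_1p(\mathbf m)+r$ to $A^Tr+O(\varepsilon)$, for every codeword $\mathbf m$, whenever $|r|\le r_0$ and $\varepsilon\le1$.*

*Proof.* For each agent $b=(j,s)$ and each value of its view, choose an input vector $\theta_b(\mathbf m[b])$. Define

$$p(\mathbf m)=-\sum_bA^{-s-1}B_j\,\theta_b(\mathbf m[b]),\qquad \bar y_a(\mathbf m)=-\sum_{b\to a\text{ backward}}H_{ab}\,\theta_b(\mathbf m[b]).$$

Without noise, these inputs drive $p(\mathbf m)$ to zero at time $T$. By (3), the outputs along the way are $\bar y_a(\mathbf m)$.

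If $\mathbf m\ne\mathbf m'$, then $p(\mathbf m)-p(\mathbf m')$ is a nonzero linear function of the $\theta$'s. So is $\bar y_a(\mathbf m)-\bar y_a(\mathbf m')$ if $\mathbf m[b]\ne\mathbf m'[b]$ for some backward arc $b\to a$. Choose the $\theta$'s outside the kernels of these finitely many functions.

The points $p(\mathbf m)$ are now distinct, and $\bar y_a(\mathbf m)$ determines $\mathbf m[b]$ for every backward arc $b\to a$. Together with the symbols that $a$ receives, it therefore determines $\mathbf m[a]$.

Let agent $a$ round $y_a$ to the nearest value of $\Lambda_1\bar y_a(\cdot)$ and recover its view. It applies $\Lambda_1\theta_a(\mathbf m[a])$ and sends the symbols that the code prescribes. As long as no agent has erred, $|y_a-\Lambda_1\bar y_a(\mathbf m)|$ has a bound independent of $\Lambda_1$. For large $\Lambda_1$, induction on time shows that no agent errs. Linearity gives the final state. $\blacksquare$

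#### 3) Contraction at a known scale

**Lemma 4.** *There are a routine $\mathcal R$ of even length at most $nT+K$ and a number $\delta_0>0$ with the following property. If $\|x_0\|_\infty\le1$ and $\varepsilon\le\delta_0$, then the final state has sup-norm at most $2/M$. All signals in these runs are uniformly bounded.*

*Proof.* We describe a stage that shrinks the first coordinate and leaves the others alone. It follows Bennett's pattern [17] of writing a label, using it, and removing it.

Divide $[-1,1]$ into $M$ equal cells, labeled by codewords, with midpoints $q(\mathbf m)$. Number the codewords by distinct integers $\iota(\mathbf m)$. By (G1), choose $g\in\mathcal G$ so that the points $g^{-1}p(\mathbf m)$ have distinct first coordinates. Take $\Lambda_1$ large, and use (G3) to write

$$\Lambda_1g^{-1}p(\mathbf m)-q(\mathbf m)e_1=c_0(\mathbf m)e_2+\sum_kc_k(\mathbf m)v_k.$$

Then take $\Lambda_2$ much larger. Starting from $x$, proceed as follows.

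(i) A shear reads $x^{(1)}$, finds the nearest midpoint $q(\mathbf m)$, and adds $(\Lambda_2\iota(\mathbf m)+c_0(\mathbf m))e_2$.

(ii) For each $k$, a shear reads $\phi_k$ of the current state. The reading is $\Lambda_2\iota(\mathbf m)$ plus a term bounded independently of $\Lambda_2$, so it reveals $\mathbf m$. The shear adds $c_k(\mathbf m)v_k$. With $r=x-q(\mathbf m)e_1$, the state after these shears is

$$\Lambda_1g^{-1}p(\mathbf m)+r+\Lambda_2\iota(\mathbf m)e_2+O(\varepsilon).$$

(iii) For large $\Lambda_1$, the first coordinate now reveals $\mathbf m$. A shear reads it and subtracts $\Lambda_2\iota(\mathbf m)e_2$.

(iv) Apply $g$, then the routine of Lemma 3, and then $(A^Tg)^{-1}$, which lies in $\mathcal G$ because $T$ is even.

The result is $r+O(\varepsilon)$, and $|r^{(1)}|\le1/M+O(\varepsilon)$. The stage takes at most $T+K$ steps. Run it once for each coordinate, conjugating by signed permutations, and take $\delta_0$ small. Every input is either linear in an observation or drawn from a finite set, which gives the last claim. $\blacksquare$

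#### 4) Making the scale visible

To use Lemma 4 at an unknown scale, some agent must learn the size of the state from one reading. Reversible moves cannot arrange this, since they are onto. We use the links to build a map that is not onto.

**Lemma 5.** *If $R_f>0$, there is a bounded-gain routine of even length whose final state $x$ always satisfies $|x|\le K(|x^{(1)}|+\varepsilon)$.*

*Proof.* Consider the graph on agents whose arcs are the backward arcs and the transmissions. If it were acyclic, induction along it would show that every code has at most one word. So it has a cycle, and we take a shortest one. This cycle contains a transmission, and the only backward arcs between its agents are its own. Place it in a window $[0,T_1)$ of even length.

*Excluding a cone.* We use the elementary fact that a cycle of copying gates with one negation has no consistent assignment. For each backward arc $b\to a$ of the cycle, fix $\beta_b$ such that $h_a=-H_{ab}\beta_b$ is a unit vector.

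Each agent $a$ of the cycle reads a sign. If the cycle enters $a$ by a transmission, this is the sign received. Otherwise it is the sign of $\langle h_a,y_a\rangle$. The agent lets $s_a$ be this sign, except that one designated agent negates it. If the cycle leaves $a$ by a transmission, $a$ sends $s_a$. Otherwise it applies $u_a=\Lambda_0s_a|y_a|\beta_a$. All other inputs are zero.

For small $c>0$, the open cone

$$\Omega=\{\xi:\ |C_iA^{t-T_1}\xi|>2c|\xi|\text{ for every agent }(i,t)\text{ of the cycle}\}$$

is nonempty. Suppose that the final state $\xi$ lies in $\Omega$ and that the noise terms in (3) are at most $c|\xi|$. An agent entered by a transmission then has $|y_a|\ge c|\xi|$. An agent entered by a backward arc from $b$ has

$$\big|\,y_a-\Lambda_0s_b|y_b|h_a\big|\le K|\xi|,$$

with $K$ independent of $\Lambda_0$. Fix $\Lambda_0$ large. If $|y_b|\ge c|\xi|$, then $a$ reads $s_b$, and also $|y_a|\ge c|\xi|$.

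By induction, every agent of the cycle reads its predecessor's sign correctly. This contradicts the single negation. Therefore

$$\xi\notin\Omega\quad\text{or}\quad|\xi|\le K\varepsilon. \tag{6}$$

*Opening the cone.* Let $\Psi$ be the composition of the maps $x\mapsto x+|\phi_kx|v_k$ from (G3). It is a positively homogeneous bi-Lipschitz bijection. Each of these maps adds its reading's absolute value to the first coordinate. If $x^{(1)}\ge0$ and $(\Psi x)^{(1)}=0$, then $x^{(1)}$ and all readings vanish, so $x=0$.

By compactness, $\Psi$ maps the half-space $\{x^{(1)}\ge0\}$ into a cone $\{x^{(1)}\ge c'|x|\}$ with $c'>0$. By (G1), some $g\in\mathcal G$ maps the nonzero points of that cone into $\Omega$.

Consequently $\Theta=\Psi^{-1}g^{-1}$ maps every nonzero $\xi\notin\Omega$ to a point with negative first coordinate. By compactness again, $|\Theta\xi|\le K|(\Theta\xi)^{(1)}|$ for such $\xi$. A linear move and Lipschitz shears produce $\Theta\xi+O(\varepsilon)$. Together with (6), this proves the lemma. $\blacksquare$

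#### 5) Contraction at every scale

We now drop the normalization of $\det A$.

**Proposition 1.** *Let the plant be connected, with $0<R_f<\infty$. For every even $T$ there are a constant $K_T$ and a bounded-gain routine of even length $P$, with $T_0\le P\le nT+K$, such that always*

$$|x_P|\le \frac{K\lambda^P}{M_T}|x_0|+K_T\,\varepsilon. \tag{7}$$

*Proof.* By rescaling, it suffices to treat $\lambda=1$. Run Lemma 5, and call the resulting state $x$. Then $|x|\le K(|x_0|+\varepsilon)$. Suppose first that $\varepsilon<\delta|x|$, where $\delta>0$ is small and is chosen last.

*Writing the scale.* A shear reads $s=x^{(1)}+O(\varepsilon)$. With $K$ from Lemma 5, we have $|x|/(2K)\le|s|\le2|x|$. Let $\sigma$ be the least element of $\{2^k:k\in\mathbb Z\}$ with $\sigma\ge4K|s|$. Then

$$2|x|\le\sigma\le16K|x|.$$

The shear adds a pilot $\Lambda_3\sigma e_2$. An orthogonal move then turns $e_2$ into a unit vector $\bar p$, chosen so that $C_iA^t\bar p\ne0$ for all $i$ and all times $t$ in the window of $\mathcal R$. The state is now $\sigma(\Lambda_3\bar p+r)$ with $|r|\le1$.

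*Using the scale.* Run $\mathcal R$ on $r$ as follows. Agent $a=(i,t)$ infers $\sigma$ by rounding $|y_a|/(\Lambda_3|C_iA^t\bar p|)$ to the nearest power of two. It feeds $y_a/\sigma-\Lambda_3C_iA^t\bar p$ to its law in $\mathcal R$, and multiplies the resulting input by $\sigma$.

While all inferences are correct, the state is $\sigma(\Lambda_3A^t\bar p+r_t)$, where $r_t$ is a run of $\mathcal R$ with noise at most $\delta$. Its signals are bounded independently of $\Lambda_3$. For large $\Lambda_3$, the number being rounded therefore lies in $[0.8\sigma,1.2\sigma]$, and all inferences are correct by induction. At the end, $|r_t|\le\eta:=2\sqrt n/M_T$.

*Removing the pilot.* An orthogonal move turns the pilot into $\Lambda_3'\sigma e_2$, with $\Lambda_3'$ proportional to $\Lambda_3$. A shear reads the second coordinate, infers $\sigma$, and adds $10\eta\sigma e_1$. A last shear reads the first coordinate and obtains a value in $[8\eta\sigma,12\eta\sigma]$. It infers $\sigma$ and subtracts $\Lambda_3'\sigma e_2$. The final state has norm at most $12\eta\sigma\le K|x|/M_T$.

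*Large noise.* Clip the inputs of $\mathcal R$ at a level that the runs of Lemma 4 never exceed, and apply zero input on a zero reading. After Lemma 5, each nonlinear input is at most a constant times the inferred scale, which is at most a constant times $|y_a|$. So the whole routine has bounded gain. If $\varepsilon\ge\delta|x|$, the final state is therefore $O(\varepsilon)$.

The two cases together give (7). $\blacksquare$

*Proof of 3 ⇒ 2.* The remaining case is $0\le\ln|\det A|<R_f<\infty$. Here $\lambda^P/M_T\le K|\det A|^T/M_T\to0$. Choose $T$ so that the coefficient of $|x_0|$ in (7) is at most $1/2$, and repeat the routine forever. Iterating (7), and using bounded gain within each period, gives exponential ISS. This completes the proof of Theorem 1. $\blacksquare$

## V. One link, one controller, and many links

### A. One link

Suppose that, as in [1], there is a single link of unit delay. Let it carry $N$ symbols from controller $i$ to controller $j$, where $i=j$ is allowed. Let $D$ be the set of $k\ge0$ such that $(j,k)$ equals $(i,0)$ or has a backward path to it.

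**Proposition 2.** *Suppose that $A$ is invertible, the backward arcs are acyclic, and $D$ has a least positive element $d$. Then*

$$R_f=\begin{cases}(\ln N)/d&\text{if }0\in D\text{ or }d=1,\\ 0&\text{otherwise.}\end{cases}$$

For connected plants $d$ always exists, by Step 1 of the Appendix. In the second case the link does not help stabilization, whatever its rate.

*Proof.* Let $m_t$ be the symbol sent at time $t$. Its sender's view consists of the symbols $m_{t+k-1}$ with $k\in D$. In the second case each symbol is determined by later ones, so $M_T=1$.

In the first case, repeat one free symbol throughout each block of $d$ consecutive transmissions. The first sender of a block sees its last symbol, and every other sender sees the preceding symbol. Hence

$$M_T\ge N^{\lfloor(T-1)/d\rfloor}. \tag{8}$$

Conversely, a dependence either lowers the time index by one or raises it by at least $d-1$. Every cycle of dependences therefore visits $d$ consecutive indices. So the symbols $m_t$ with $t$ divisible by $d$ determine the codeword, and $M_T\le N^{\lceil T/d\rceil}$. $\blacksquare$

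### B. One controller with finite memory

**Theorem 3 (Memory needed for stabilization).** *Let $(A,B,C)$ be any minimal plant, with one controller that has $N\ge1$ memory states. Let $d$ be the order to which the whole matrix $G(\zeta)$ vanishes at $\zeta=0$, with $d=0$ if $G$ has a pole or a nonzero value there. If*

$$d=0\quad\text{or}\quad N>|\det A|^d,$$

*then some periodic strategy is exponentially ISS. Otherwise no strategy is mean-square stabilizing.*

*Proof.* *Lower bound.* If $d\ge1$, then $A$ is invertible by minimality, and $G(\zeta)=-\sum_{k\ge0}CA^{-k-1}B\,\zeta^k$. The shortest backward arc thus spans $d$ steps. Proposition 2 gives $R_f=(\ln N)/d$, and this is also true for $N=1$. Apply 1 ⇒ 3 of Theorem 1.

*Upper bound.* Suppose first that $A$ is singular, so $d=0$. A minimal plant has no eigenvalue common to all the matrices $A+BFC$ [21], so some $A'=A+BFC$ is invertible. Since $0=\det A=\det A'\det(I-FCA'^{-1}B)$, the new plant also has $d=0$. We may therefore assume that $A$ is invertible.

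Let $k$ be the greatest common divisor of the $\ell\ge1$ with $CA^{\ell-1}B\ne0$. Then $G(\zeta)=\tilde G(\zeta^k)$. Let $(\tilde A,\tilde B,\tilde C)$ be a minimal realization of $\tilde G$, of dimension $\tilde n$. It is connected, because $\tilde A$ is invertible and the spans of its forward arcs have greatest common divisor one. The system

$$\xi_{t+k}=\tilde A\xi_t+\tilde Bu_t,\qquad y_t=\tilde C\xi_t,$$

with state $(\xi_t,\dots,\xi_{t+k-1})$, is a minimal realization of $G$. Up to a change of coordinates, the plant thus consists of $k$ interleaved copies of a connected plant. Each copy has $|\det\tilde A|=|\det A|$ and a zero of order $d/k$, and its noise is a fixed linear combination of $k$ consecutive $w_t$.

If $d=0$ or $|\det A|<1$, each copy can be stabilized without memory. Otherwise, give the memory to the copies in turn. The active copy runs the routine of Proposition 1, and the agents of the other copies pass the memory on unchanged. Meanwhile those copies apply linear gains with product $\tilde\lambda^PI$, where $\tilde\lambda=|\det A|^{1/\tilde n}$.

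By (7) and (8), after $k$ turns the norm of each copy's state has been multiplied by at most

$$\frac{K\tilde\lambda^{kP}}{M_T}\le K\Big(\frac{|\det A|^d}{N}\Big)^{kT/d},$$

up to an additive $O(\varepsilon)$. This factor tends to zero. Take $T$ large and repeat. $\blacksquare$

Two examples show what the formula says.

- The autoregression $y_{t+1}=\sum_{k=1}^n\alpha_ky_{t+1-k}+u_t$, with $n\ge2$ and $\alpha_n\ne0$, has $d=n-1$. It can be stabilized exactly when $N>|\alpha_n|^{n-1}$, whatever the other coefficients are.
- The mechanical system $q_{t+1}-2q_t+q_{t-1}=Sq_t+B_0u_t$, $y_t=C_0q_t$, has $\det A=1$ and $G(0)=0$. If it is minimal, one bit of memory is necessary and sufficient, for every matrix $S$ in every dimension.

### C. Many links

Can $R_f$ be simplified in general? Any formula for it would have to solve the storage-coding problem. Take a directed graph, and let $M^*$ be the largest size of a set of $N$-ary vertex labelings within which each vertex's label is determined by the labels of its in-neighbors.

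**Proposition 3.** *For every such graph and every $N\ge2$, there is a connected plant, with one $N$-ary link of unit delay per vertex, for which $R_f=\ln M^*$.*

*Proof.* Give each vertex a sender and a receiver, both with scalar inputs and outputs, and join them by a link. Take a minimal realization of

$$G(\zeta)=\frac{\zeta E+(\zeta^2+\zeta^3)J}{\zeta^4-\alpha},\qquad\alpha>0.$$

Here $J$ is the all-ones matrix. The entry of $E$ from the receiver of $v'$ to the sender of $v$ is one if $v'$ is an in-neighbor of $v$. All other entries of $E$ are zero.

All forward arcs of span one are present, so the plant is connected. No backward arc has span zero, and those of span one are given by $E$. The sender of $v$ therefore sees the simultaneous symbols of its in-neighbors, and otherwise only later symbols.

Given all later symbols, there are at most $M^*$ choices at each time. Using an optimal set of labelings at each time attains this. Thus $M_T=(M^*)^{T-1}$. $\blacksquare$

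For the undirected pentagon with binary links, $M^*=5$, whereas binary linear codes have at most four words [19, Example 1]. The corresponding plant can be stabilized exactly when $|\det A|<5$.

## VI. Discussions and conclusions

In [1], implicit and explicit communication divide the bits of one message between them. For stabilization of a connected plant with $R_f<\infty$, they divide the work differently. The plant stores, moves and rearranges information, including the scale of the state. The links erase it. The value of a link is decided by the cycles that it closes with the time-reversed plant.

The results have limits. The clock is free; a single controller can store it by multiplying its number of states by the period. The strategies use very large gains and exact knowledge of the plant, and we make no claim that their quadratic cost is near the bound of Theorem 2. For several controllers on a plant that is not connected, we have proved only necessity. Noisy links, such as the Gaussian external channel of [1], are not treated.

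## Appendix: Proof of Lemma 2

**Step 1: backward paths of all large spans exist.** Up to sign, the matrices $H_{ab}$ of forward and of backward arcs are the coefficients of $\zeta^{s-t}$ in the expansions of $G_{ij}(\zeta)$ at infinity and at zero, respectively. Both kinds of arc therefore induce the same strongly connected graph on the controllers.

For either kind, paths of all large spans exist between all controllers exactly when the spans of closed walks in this graph have greatest common divisor one. That fails exactly when there are an integer $q\ge2$ and integers $k_i$ with $s-t\equiv k_j-k_i\pmod q$ on every arc. Equivalently, $G_{ij}(\chi\zeta)=\chi^{k_j-k_i}G_{ij}(\zeta)$ for a primitive $q$th root of unity $\chi$.

This condition does not depend on the expansion. After increasing $L$, each agent thus has a backward path to every agent at least $L$ steps earlier.

**Step 2: one vector can be steered.** Put $h=2n+L$ and $T=2h$. We claim that, for all nonzero $v,v'$, some product of length $T$ maps $v$ to $v'$. We use a device familiar from memoryless feedback [13], [15]: find an open-loop trajectory with $u_a=0$ wherever $y_a=0$, and read off the gains.

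Work in the window $[0,T)$. Let $I_+$ consist of the agents $(i,t)$ with $C_iA^tv\ne0$ and all agents reachable from them by forward paths. Let $I_-$ consist of those with $C_iA^{t-T}v'\ne0$ and all agents reachable from them by backward paths. By observability, $I_+$ contains all agents with $t\ge h-n$, and $I_-$ contains all agents with $t\le h+n$. Put $I=I_+\cap I_-$.

Let $\mathcal U$ be the affine space of input sequences supported on $I$ that drive $v$ to $v'$. By controllability on $[h,h+n)$, the inputs on $I$ before time $h$ can be prescribed arbitrarily within $\mathcal U$. By controllability on $[h-n,h)$, so can the inputs on $I$ from time $h$ on.

Let $a=(i,t)\in I$ with $t<h$. In (2), either the first term is nonzero or an earlier agent of $I$ has a nonzero coefficient. Hence $y_a$ is not identically zero on $\mathcal U$. For $t\ge h$ the same follows from (3). A generic point of $\mathcal U$ thus has $y_a\ne0$ for all $a\in I$, which proves the claim.

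**Step 3: part (a).** Take a shortest cycle of backward arcs. Its agents share one time, and it has no chords. For each controller $j$ on it, with successor $j'$, choose $u_j$ with $C_{j'}A^{-1}B_ju_j\ne0$.

The vector $x=-A^{-1}\sum_jB_ju_j$ then has $C_jx\ne0$ for every $j$ on the cycle. Choose gains with $F_jC_jx=u_j$ on the cycle and $F_j=0$ elsewhere. They give $(A+BFC)x=0$.

Given a nonzero product, steer a nonzero vector in its range to $x$ and append this step. The rank drops. At most $n$ repetitions give a zero product.

**Step 4: the group.** Now let the backward arcs be acyclic and $|\det A|=1$. Let $\mathcal G$ be generated by the matrices

$$A^k(I+A^{-1}B_j\beta\gamma C_j)A^{-k},$$

over all $k\in\mathbb Z$, controllers $j$, columns $\beta$ and rows $\gamma$. It is normalized by $A$. The factorization (4) shows that $A+BFC\in A\mathcal G$, so products of length $T$ lie in $A^T\mathcal G$. By Step 2, $\mathcal G$ is transitive on nonzero vectors. In particular it is irreducible, and $n\ge2$.

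We use McLaughlin's theorem [22]: *over a field with more than two elements, an irreducible subgroup of $SL(V)$, $2\le\dim V<\infty$, that is generated by full transvection groups $\{I+sv\phi:s\text{ in the field}\}$ with $\phi v=0$ is $SL(V)$ or the symplectic group of a nondegenerate alternating form.*

It applies to $\mathcal G$. In the symplectic case, choose coordinates in which the form is $\omega$. Since $A$ normalizes $\mathcal G$, it multiplies $\omega$ by a scalar, and that scalar is $\pm1$ because $|\det A|=1$. In both cases $A^2\in\mathcal G$.

**Step 5: transvections can be inserted.** Call a row $\phi$ *available at* $v\ne0$ if

$$Wv=A^{-1}B_j\beta\quad\text{and}\quad\phi=\gamma C_jW$$

for some product $W$ and some $j,\beta,\gamma$. In that case, for all real $s$,

$$(A+sB_j\beta\gamma C_j)W=AW(I+sv\phi), \tag{9}$$

and $I+sv\phi\in\mathcal G$ with $\phi v=0$.

Let $V(v)$ be the span of the rows available at $v$. By Step 2 it is nonzero. For every product $W$ we have $V(Wv)W\subseteq V(v)$. Products are invertible and carry any nonzero vector to any other, so $\dim V(v)$ is constant and

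$$V(Wv)W=V(v). \tag{10}$$

The invertible matrices $W$ that satisfy (10) for all $v$ form a group. It contains all products, and hence $\mathcal G$.

If $\mathcal G=SL_n$, the stabilizer of $v$ acts irreducibly on the rows annihilating $v$, so $V(v)$ contains all those rows. If $\mathcal G=Sp_n$, then $V(v)=\mathbb R\,\omega(v,\cdot)$. In both cases $U_v=\{I+v\phi:\phi\in V(v)\}$ contains every transvection of $\mathcal G$ with direction $v$.

**Step 6: bounded length.** There is a fixed list $v_1,\dots,v_\ell$ with $U_{v_\ell}\cdots U_{v_1}=\mathcal G$. Indeed, by Gaussian elimination (the Bruhat decomposition [23]), each element of $\mathcal G$ is a product of boundedly many elementary root elements. These are transvections along coordinate axes, except for the short-root elements of $Sp_n$,

$$x\mapsto x+s\,\omega(e_k,x)e_{k'}+s\,\omega(e_{k'},x)e_k,\qquad\omega(e_k,e_{k'})=0,$$

which lie in $U_{e_k+e_{k'}}U_{e_k}U_{e_{k'}}$. Only finitely many directions occur, so cycling through them often enough gives the list.

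Now build a reference sequence of gains, treating $v_1,\dots,v_\ell$ in order. Suppose that the reference product so far is $W$ and the current direction is $v$. By (10), the rows $\phi W$, with $\phi$ available at $Wv$, span $V(v)$. Choose one outside the span of those already used for this entry of the list. Append the gains that make $\phi$ available, and then one marked step with zero gain. Move to the next entry once a basis of $V(v)$ has been used.

Let $W_*$ be the final reference product and $T_*$ its length. By (9), varying the gains at the marked steps produces every element of

$$W_*U_{v_\ell}\cdots U_{v_1}=W_*\mathcal G=A^{T_*}\mathcal G.$$

Appending zero gains gives $A^T\mathcal G$ for every $T\ge T_*$. Take any even $T_0\ge T_*$. $\blacksquare$
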